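# Unimodal Lipschitz Bandits on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose $n$ arms are the vertices of an arbitrary known graph of maximal degree $\Delta$. Each suboptimal arm has a neighbor that is better by at least $D$, and neighbors differ by at most $\kappa D$, where $D$ and $\kappa$ are known. For $\kappa=n^{o(1)}$, we show that finding the best arm is only $n^{o(1)}$ times harder than verifying it: $\Delta n^{o(1)}/D^2$ samples suffice on every graph, whatever its diameter. For small $D$ and long horizons $T$, a linear program gives the minimax regret of every graph, up to a factor $n^{o(1)}\log T$ and a constant factor in $\kappa$. The overhead cannot be removed. When $\ln\ln n\ll\ln\kappa\ll\ln n$, its worst-case value is
$$\exp\Big((1+o(1))\sqrt{\tfrac23\ln n\ln\kappa}\Big).$$
We also give nearly matching bounds for change-points on every graph, and show that for large $\kappa$ hill climbing is nearly optimal on high-dimensional lattices.

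## 1. Introduction

In a unimodal bandit, a candidate arm is easy to check, because it only has to beat its neighbors. Yu and Mannor (2011) turned this observation into an algorithm for trees, with regret proportional to the maximal degree $\Delta$ times the diameter $\ell$. Their work raises three questions. Which property of a graph governs the regret? What does it cost to track a changing optimum on a graph? Does line search extend to high dimension?

Cycles are the obstacle, since a better neighbor no longer tells us on which side the optimum lies. Hill climbing can need order $\ell$ moves, and general local search can need about $\sqrt n$ queries even without noise.

We impose on an arbitrary graph the two kinds of condition that Yu and Mannor impose on the interval: a lower bound $D$ on the slope and an upper bound $\kappa D$. Their theorem on trees does not need the upper bound, but we use it throughout.

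Our first contribution is an algorithm that reduces search to verification. It identifies the best arm with
$$\frac{\Delta}{D^2}\cdot\mathrm{poly}(\kappa,\log n)\cdot\exp\sqrt{\tfrac23\ln n\,\ln(C\kappa\log^2n)}$$
samples on every graph. Its regret is governed by a graph parameter $\Psi_2\le\kappa\Delta\ell$, which is computable in polynomial time (Theorem 5.2). For small $D$ and long horizons, every algorithm has regret at least $\Psi_2/D$, up to a factor $O(\kappa\log(\kappa n))$, on the same graph with $\kappa$ replaced by $9\kappa$ (Theorem 4.3). Some graphs of degree four also force the exponential factor. The constant $2/3$ is sharp when $\ln\ln n\ll\ln\kappa\ll\ln n$ (Theorem 6.2).

Our second contribution concerns the other two questions. With an unknown number $S$ of change-points, the regret at long horizons and small $D$ is $\sqrt{\Psi_1ST}$, where $\Psi_1$ is a companion of $\Psi_2$. This holds up to logarithms, powers of $\kappa$ and the same factor $9$ (Theorems 7.1 and 7.2). On a lattice of side $N$ and dimension $d\ge32\ln N$, no algorithm improves on hill climbing by more than $N^{O(1/\ln\kappa)}\mathrm{poly}(\kappa,d)$, for large $\kappa$, small $D$ and up to a factor $\log T$ (Theorem 6.3).

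Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat verification and search. Section 6 proves the lower bounds for search, and Section 7 treats change-points. Section 8 lists open problems.

## 2. Related Works

Combes and Proutiere (2014) extended unimodal bandits to general graphs. They showed that the optimal coefficient of $\log T$ depends only on the neighbors of the best arm. Paladino et al. (2017) and Saber et al. (2021) gave other asymptotically optimal policies. These policies explore around the current leader, and the asymptotic coefficient does not measure the cost of reaching the optimum. That cost is our subject. Lipschitz bandits (Kleinberg et al., 2008) do not assume unimodality, and their regret involves covering numbers that can be of order $n$.

Without noise, finding the optimum is the local search problem. The algorithm of Aldous (1983) uses $O(\sqrt{n\Delta})$ queries. This is nearly optimal on hypercubes (Aldous, 1983; Aaronson, 2006) and on bounded-degree expanders (Brânzei et al., 2024). The hard functions in these works have very steep edges, and Lemma 5.1 shows that they must. Emamjomeh-Zadeh et al. (2016) search any graph with $O(\log n)$ queries, but their oracle reveals an edge on a shortest path to the target.

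We borrow several ideas.

- Our verification program is a worst-case relative of the program of Graves and Lai (1997).
- Vavasis (1993) combined a net with local descent.
- The dichotomy between few large balls and many small ones is familiar from sparse partitions (Awerbuch & Peleg, 1990).
- Slowly varying slope thresholds appear in gradient flow trapping (Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023).
- Lemma 6.1 is a noisy form of Aaronson's relational adversary method.
- Randomly scheduled tests for an unknown number of changes follow Auer et al. (2019). The lower bound for changes follows the window argument of Garivier and Moulines (2011).

In high dimension, concave rewards admit regret polynomial in the dimension (Agarwal et al., 2011). Kornowski and Shamir (2022) prove exponential lower bounds for a related stationarity problem with nonconvex Lipschitz functions.

## 3. Unimodality: Examples and Assumptions

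Consider a firm that chooses a price, a quality level and a set of options. Join two offers if they differ by one small change. The resulting graph has many cycles, and incompatible options destroy any product structure. It remains plausible that a small change has a bounded effect, and that some small change improves each suboptimal offer.

Let $G=(V,E)$ be connected, with $n\ge2$ vertices, maximal degree $\Delta$ and diameter $\ell$. Write $B(v,\rho)$ for the closed ball in the graph distance. The expected reward is $\mu:V\to[0,1]$.

**Assumption 3.1 (Unimodality).** There is an arm $v^*$ such that every $v\ne v^*$ has a neighbor $u$ with $\mu(u)\ge\mu(v)+D$.

**Assumption 3.2 (Lipschitz rewards).** Neighbors satisfy $|\mu(u)-\mu(v)|\le\kappa D$, where $\kappa\ge1$.

We work in units of $D$. Write $\mu=\frac12+Df$ and $\mathrm{gap}(v)=f(v^*)-f(v)$. Then
$$\mathrm{dist}(v,v^*)\le\mathrm{gap}(v)\le H:=\min(\kappa\ell,1/D).$$
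We call $f$ *unimodal* if every vertex but one, its *peak*, has a neighbor higher by at least $1$.

### 3.1. The Notion of Regret

The learner knows $G,D,\kappa$ and $T$. In round $t$ it pulls an arm $w_t$ and observes $\mu(w_t)$ plus independent centered $1$-subgaussian noise. Its regret is
$$L_T=D\sum_{t\le T}\mathbb E\,\mathrm{gap}(w_t).$$
Let $L_T^*(G,D,\kappa)$ be the minimax regret under standard Gaussian noise. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.2. Comparisons and Changes of Measure

To *compare* $w$ with $v$ at accuracy $a\le2/D$, pull each arm $\lceil16\ln(2/\delta)/(aD)^2\rceil$ times. Estimate $f(w)-f(v)$ by the empirical difference, and subtract $a/2$. With probability at least $1-\delta$ the result $g$ is *accurate*:
$$f(w)-f(v)-a\le g\le f(w)-f(v).$$
The *price* of this comparison is $a^{-2}$. One unit of price takes $O(\ln(2/\delta)/D^2)$ pulls.

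For lower bounds, the chain rule and Pinsker's inequality bound the distance between the laws of a history under two instances:
$$\mathrm{TV}(P_f,P_{f'})\le\frac D2\Big(\sum_t\mathbb E_f\,(f-f')^2(w_t)\Big)^{1/2}.\tag{1}$$
Apply this over $\lfloor D^{-2}\rfloor$ rounds to $-\mathrm{dist}(u,\cdot)$ and $-\mathrm{dist}(u',\cdot)$, with $u,u'$ adjacent. The distance is at most $1/2$, so
$$L_T^*\ge c/D\qquad\text{if }D\le1/(2\ell)\text{ and }T\ge D^{-2}.\tag{2}$$

## 4. Verifying an Arm

If $\mathrm{gap}(v)\ge r$, an ascending path leaves $v$. We can look for it close to $v$, where there are few directions but the signal is weak. We can also look farther away, where the signal is stronger. A linear program finds the best mixture.

**Definition 4.1.** Let $r\ge1$ be an integer. An *$r$-escape* from $v$ is a sequence $p_0=v,p_1,\dots,p_r$ with $\mathrm{dist}(p_{s-1},p_s)\le1$ and $\mathrm{dist}(v,p_s)\ge s/\kappa$. A *probe* is a pair $(w,s)\in V\times\{1,\dots,r\}$. It *catches* the escape if $\mathrm{dist}(w,p_s)\le s/(2\kappa)$. For $q\in\{1,2\}$, let
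$$\Gamma_q(v,r)=\min_{x\ge0}\Big\{\sum_{w,s}\frac{x_{w,s}}{s^q}\ :\ \text{every $r$-escape is caught by probes of total weight}\ge1\Big\},$$
$$\Psi_q=\max_{v,r}\ r\,\Gamma_q(v,r).$$

A violated constraint can be found by a shortest path computation in a layered graph, so the program is solvable in polynomial time. Probing the neighbors gives $\Gamma_q\le\Delta$, and no escape exists for $r>\kappa\ell$. Hence
$$\Delta\le\Psi_2\le\Psi_1\le\kappa\Delta\ell.$$

*Remark 1.* Probes with $s=r$ give $\Psi_1=O(\kappa)$ on a path, and $\Psi_1=O(\kappa\Delta)$ on a star with arbitrarily long branches. Thus these parameters can be far smaller than degree times diameter.

Let $x$ be optimal for $\Gamma_q(v,r)$. Let $\sigma\ge1$ be such that the probes with $s<\sigma$ have total weight at most $1/2$. The choice $\sigma=1$ is always allowed.

> **Algorithm 1: Test$(v,r)$**
> 1. Select each probe $(w,s)$ with $s\ge\sigma$ independently, with probability $\min(1,2x_{w,s}\ln(1/\delta))$.
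> 2. For each selected probe, compare $w$ with $v$ at accuracy $s/4$. If the result is $g\ge s/4$, return $(w,g)$.
> 3. If no probe qualifies, return nothing.

**Lemma 4.2.** *The expected price of the test is at most $32\,\Gamma_q(v,r)\ln(1/\delta)$. Suppose that its comparisons are accurate. Then a returned pair satisfies*
$$f(w)-f(v)\ge g\ge\max\big(\sigma/4,\ \mathrm{dist}(v,w)/8\big).$$
*If $\mathrm{gap}(v)\ge r$, a pair is returned, except on an event of probability at most $\delta$, called a miss.*

*Proof.* A probe has price $16/s^2\le16/s^q$, which gives the first claim. A probe of positive weight catches some escape, so $\mathrm{dist}(v,w)\le3s/2$. This gives the second.

For the third, follow Assumption 3.1 from $v$, and stay at $v^*$ after reaching it. Then $f(p_s)-f(v)\ge s$ for $s\le r$, so this sequence is an escape. A probe that catches it has $f(w)-f(v)\ge s/2$, and therefore qualifies. Such probes with $s\ge\sigma$ have total weight at least $1/2$. The probability that none is selected is at most $\delta$. ∎

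The dual program gives a lower bound on every graph.

**Theorem 4.3 (Cost of verification).** *If $D\le1/(2\kappa\ell)$ and $T\ge\Delta/D^2$, then, with $\Psi_2$ computed at $\kappa$,*
$$L_T^*(G,D,9\kappa)\ge\frac{c\,\Psi_2}{D\,\kappa\log(\kappa n)}.$$

*Proof.* We set up the instances for both values of $q$, since Section 7 uses them too. Fix $v,r$ attaining $\Psi_q$, and put $\Gamma=\Gamma_q(v,r)$. By duality, there is a random escape $P$ that each probe $(w,s)$ catches with probability at most $1/(\Gamma s^q)$. Define
$$f_0=-\mathrm{dist}(v,\cdot),\qquad f_P=\max\Big(f_0,\ \max_{1\le s\le r}\big(s-9\kappa\,\mathrm{dist}(p_s,\cdot)\big)\Big).$$
The function $f_P$ is $9\kappa$-Lipschitz, with values in $[-\ell,\kappa\ell]$. It is unimodal with peak $p_r$. Indeed, from any other vertex, step toward the center $p_s$ of a term attaining the maximum, or move to $p_{s+1}$ if already at that center.

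Let $Z_P=f_P-f_0$. If $Z_P(w)>0$ and term $s$ attains the maximum at $w$, the triangle inequality gives
$$Z_P(w)\le2s-8\kappa\,\mathrm{dist}(p_s,w).$$
So $Z_P(w)\le2s$ and $\mathrm{dist}(p_s,w)<s/(4\kappa)$. It follows that $(w,t)$ catches $P$ for every integer $t\in[s-s/(8\kappa),s]$. These integers sum to at least $7s^2/(64\kappa)$. Therefore
$$Z_P(w)^2\le40\kappa\sum_{t\le r}t\,\mathbf 1\{(w,t)\text{ catches }P\}.\tag{3}$$

Now take $q=2$. Then $\mathbb EZ_P(w)^2\le\varepsilon:=40\kappa(1+\ln r)/\Gamma$. It suffices to prove a lower bound $cr/(\varepsilon D)$. If $r^2<16\varepsilon$, this follows from (2).

Otherwise, consider the first $N=\lfloor1/(4\varepsilon D^2)\rfloor$ rounds, where $16\le N\le T$. Under $f_0$, the expected fraction of pulls with $Z_P>r/2$ is at most $4\varepsilon/r^2\le1/4$. By (1), passing to $f_P$ adds at most $1/4$ to this fraction, on average over $P$. Every other pull has gap at least $r/2$ under $f_P$. The regret is thus at least $NrD/4\ge r/(32\varepsilon D)$. ∎

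## 5. Unimodal Bandits on Graphs

Suppose that we want to gain height $h$. Either the ascent passes through places of large local volume, or it does not. Places of large volume have a small net, and the Lipschitz condition lets us jump to them. In places of small volume we can recurse.

The recursion must stay inside the ball whose volume we control. We ensure this by requiring each move to gain height in proportion to its length.

### 5.1. The Climb Procedure

This subsection does not use unimodality. Let $f$ be $\kappa$-Lipschitz. Let an accurate comparison at accuracy $a$ have price $a^{-p}$, where $p=2$ for bandits and $p=0$ for exact evaluations.

We are given a number $g_0\ge1/4$ and a subroutine Step$(v)$. It either halts the whole computation at $v$, or moves to some $w$ with a *credit* $g$ such that
$$f(w)-f(v)\ge g\ge\max\big(g_0,\ \mathrm{dist}(v,w)/8\big).$$

Heights $h\le2\kappa n$ are integer powers of two, possibly below one. Set
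$$J=\lceil\log_2(\kappa n)\rceil+4,\qquad\eta=\frac1{16J},\qquad\theta(h)=\frac18-\eta\max(0,\log_24h).$$
Then $1/16\le\theta\le1/8$. Moreover, $\theta(h')\ge\theta(h)+\eta$ whenever $h\ge1/2$ and $h'\le h/2$.

Let $M$ be the least power of two with $M\ge32\kappa/\eta$. Define
$$K=JM\le1024\kappa J^2,\qquad W_0=1,\qquad W_j=K^{(p+1)j}W_{j-1}.$$

> **Algorithm 2: Climb$(v,h,j)$**
>
> Start at $v$. Add up the credits of all moves and recursive calls. After each, return the current vertex and the total credit if that total is at least $h$.
> 1. If $j=0$ or $h\le K^jg_0$, call Step repeatedly.
> 2. Otherwise, put $\rho=\eta h/\kappa$. Call $y$ *heavy* if $|B(y,\rho)|>W_{j-1}$. Choose a maximal set $\mathcal N$ of heavy vertices of $B(v,16h)$ at pairwise distances greater than $2\rho$.
> 3. Compare each $z\in\mathcal N$ with the current vertex $y$ at accuracy $\eta h$. If some result is $g\ge\max(h/4,\theta(h)\,\mathrm{dist}(y,z))$, move to $z$ with credit $g$ and repeat this line.
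> 4. Call Climb$(\cdot,h/2,j)$ once. Then call Climb$(\cdot,h/M,j-1)$ repeatedly. Each call starts at the current vertex.

**Lemma 5.1.** *Suppose that $|B(v,32h)|\le W_j$. Then Climb$(v,h,j)$ calls Step at most $2K^j$ times, and its other comparisons have total price at most $8J(\eta g_0)^{-p}K^j$. Unless it halts, it returns $(w,g)$ with*
$$f(w)-f(v)\ge g\ge\max\big(h,\ \theta(h)\,\mathrm{dist}(v,w)\big).\tag{4}$$

*Proof.* Every credit is at most the true gain and at least $\theta(h)$ times the distance moved. Adding these inequalities gives (4). It also shows that the current vertex lies in $B(v,16h)$ while the total credit is below $h$.

*The recursive calls satisfy the hypothesis.* For the first call in line 4, the required ball has radius $16h$ and lies inside $B(v,32h)$. For the later calls we have $32h/M\le\rho$, so it suffices to show that they never start at a heavy vertex.

Let $y_0$ be the vertex at which line 3 stopped, and suppose that a later call starts at a heavy vertex $y$. Write $\theta=\theta(h)$. The credit $g$ collected since $y_0$ satisfies
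$$g\ge h/2,\qquad g\ge(\theta+\eta)\,\mathrm{dist}(y_0,y).$$
By maximality, some $z\in\mathcal N$ lies within $2\rho$ of $y$. Its comparison with $y_0$ gave a result of at least
$$g-2\kappa\rho-\eta h=g-3\eta h\ge h/4.$$
On the other hand, since $\theta+\eta\le1/8$,
$$\theta\,\mathrm{dist}(y_0,z)\le\frac{\theta g}{\theta+\eta}+2\theta\rho\le g-8\eta g+\frac{\eta h}4\le g-3\eta h.$$
So $z$ qualified in line 3, a contradiction.

*Counting.* The balls $B(z,\rho)$ with $z\in\mathcal N$ are disjoint and lie in $B(v,32h)$. Hence $|\mathcal N|\le K^{(p+1)j}$. Line 3 runs at most four times, and only when $h>K^jg_0$. Its price is thus at most
$$4K^{(p+1)j}(\eta K^jg_0)^{-p}=4(\eta g_0)^{-p}K^j.$$
Line 1 makes at most $K^j$ calls to Step. This holds for $j=0$ too, because the hypothesis then forces $32h<1$.

Unroll the calls with index $j$, whose heights are $h,h/2,\dots$. At most $J$ of them reach line 2, and each of these makes at most $M/2$ calls with index $j-1$. The worst-case number of steps $A_j$ and price $B_j$ therefore satisfy
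$$A_j\le K^j+\tfrac K2A_{j-1},\qquad B_j\le4J(\eta g_0)^{-p}K^j+\tfrac K2B_{j-1},$$
with $A_0\le1$ and $B_0=0$. The bounds follow by induction. ∎

Let $m$ be the least index with $W_m=K^{(p+1)m(m+1)/2}\ge n$. The hypothesis always holds for $j=m$, and
$$K^m\le K\exp\sqrt{\tfrac2{p+1}\ln n\ln K}.\tag{5}$$

### 5.2. The Search Algorithm

Take $p=2$ and write $\Lambda=\exp\sqrt{\frac23\ln n\ln K}$.

> **Algorithm 3: Search**
>
> Start at any vertex. Let $h$ run through the powers of two, from the least one exceeding $H$ down to $2$. In stage $h$:
> 1. Put $r=h/2$, $\gamma=\min(\Delta,\Psi_2/r)$, $\sigma=\max(1,(2\gamma)^{-1/2})$ and $g_0=\sigma/4$.
> 2. Run Climb$(\cdot,h,m)$ from the current vertex. For Step use Test$(\cdot,r)$ with $q=2$, halting the stage when it returns nothing.
>
> Output the final vertex. Abort if more than $n$ moves are made.

The choice of $\sigma$ is allowed: if $\sigma>1$, the probes with $s<\sigma$ have weight at most $\sigma^2\gamma=1/2$.

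The full algorithm takes a confidence level $\beta\le1/4$. It runs Search, and then compares every neighbor of the output with the output, at accuracy $1/2$ and error probability $\beta/(2\Delta)$. If no result is positive, it commits to the output. Otherwise, or after an abort, it starts again.

**Theorem 5.2 (Search on every graph).** *Suppose that Assumptions 3.1 and 3.2 hold with $\kappa\le n$. Run Search with $\delta=n^{-C}$. The algorithm commits to $v^*$ with probability at least $1-\beta$, after an expected number of pulls of at most*
$$C\,\frac{\Delta}{D^2}\Big(\kappa\Lambda\log^7n+\log\frac1\beta\Big).$$
*With $\beta=1/(4T)$, its regret satisfies*
$$L_T\le\frac CD\Big(\kappa^2\Lambda\Psi_2\log^7n+\kappa\Delta\log T\Big).$$

*Proof.* Call an inaccurate comparison or a miss an *error*. First consider Search up to its first error.

Stage $h$ starts with gap below $h$. By (4), Climb cannot return, so it halts. By Lemma 4.2, the gap is then below $h/2$. The last stage therefore ends at $v^*$. Every move increases $f$, so there is no abort.

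We have $g_0^{-2}\le32\gamma$ and $\ln(1/\delta)=O(J)$. By Lemmas 4.2 and 5.1, a stage has expected price $O(K^m\gamma J^3)$. It thus takes $O(K^m\gamma J^4/D^2)$ pulls in expectation.

Every pulled arm lies within $16h$ of a vertex with gap below $h$, so its gap is at most $17\kappa h$. Since $h\gamma\le2\Psi_2$, the regret of the stage is $O(\kappa K^m\Psi_2J^4/D)$. Sum over at most $J$ stages, and use (5) and $\gamma\le\Delta$. This gives the first term of each bound.

Next we account for errors. Between consecutive moves, each stage runs line 3 of Climb at most $J$ times and Test at most once. So Search always makes at most $n^{O(1)}$ comparisons and tests, each comparison having price $O(J^2)$. For a large enough exponent in $\delta$, the probability of an error is at most $1/(4n)$. Errors then add only $O(D^{-2})$ expected pulls and $O(D^{-1})$ regret.

The final check takes $O(\Delta\log(\Delta/\beta)/D^2)$ pulls. Their gaps are at most $\kappa$ if the output is $v^*$, and at most $\kappa n$ otherwise, so their expected gap is $O(\kappa)$. The check errs with probability at most $\beta/2$, and the expected number of attempts is at most two. A wrong commitment therefore has probability at most $\beta$, and costs at most $\beta T$. ∎

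If $\kappa=n^{o(1)}$, then $\Lambda=n^{o(1)}$. Theorems 4.3 and 5.2 then agree up to a factor $n^{o(1)}\log T$, apart from the factor $9$ in $\kappa$.

*Remark 2.* The sample complexity is tight up to $n^{o(1)}$ on every graph without changing $\kappa$, provided that $3\le\kappa=n^{o(1)}$ and $D\le1/(2\ell)$. Let $v$ have degree $\Delta$, and take $f_0=-\mathrm{dist}(v,\cdot)$. Raising any one neighbor of $v$ by $2$ gives a valid instance with a different peak. By a change of measure, each neighbor needs $\Omega(\log(1/\beta)/D^2)$ pulls under $f_0$.

*Remark 3 (Exact evaluations).* Take $p=0$, $g_0=1$ and $h>\kappa\ell$. Let Step move to a neighbor higher by at least $1$, and halt if there is none. For any $\kappa$-Lipschitz $f$, unimodal or not, Climb deterministically finds a vertex at which Step halts. It uses $O\big((\Delta+J)K\exp\sqrt{2\ln n\ln K}\big)$ evaluations.

## 6. Lower Bounds for Search

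We call a random pair $(f,f')$ *exchangeable* if $(f',f)$ has the same law.

**Lemma 6.1.** *Let $(f,f')$ be an exchangeable pair of valid instances. Suppose that their peaks are at distance at least $2a$ with probability at least $1/2$, and that for every vertex $w$,*
$$\mathbb E\big[(f'(w)-f(w))_+^2\,\big|\,f\big]\le\varepsilon.$$
*Then $L_T^*\ge a/(128\varepsilon D)$ for all $T\ge1/(16\varepsilon D^2)$.*

*Proof.* Let $N=\lceil1/(16\varepsilon D^2)\rceil$. The first $N$ pulls depend on $N-1$ observations. By (1), their laws under $f$ and under $\max(f,f')$ are at mean distance at most $1/8$. The same holds for $f'$ by exchangeability. Hence $\mathbb E\,\mathrm{TV}(P_f,P_{f'})\le1/4$.

Let $u$ be the expected fraction of these pulls that lie at distance less than $a$ from the true peak. The two target regions are disjoint with probability at least $1/2$. So $2u\le1+\frac14+\frac12$. At least $N/8$ pulls in expectation have gap at least $a$. ∎

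### 6.1. The Overhead Is Necessary

**Theorem 6.2.** *Let $\kappa\ge32$ and $n\ge\kappa^C$. There is a graph with at most $n$ vertices and degree at most $4$ such that, for all $D\le1/(2\ell)$ and $T\ge n/D^2$,*
$$L_T^*(G,D,\kappa)\ge\frac{\Psi_2}{D\,(\kappa\log n)^C}\exp\Big(\Big(1-\frac3{\ln\kappa}\Big)\sqrt{\tfrac23\ln n\ln\kappa}\Big).$$

When $\ln\ln n\ll\ln\kappa\ll\ln n$, the factors multiplying $\Psi_2/D$ here and in Theorem 5.2 are both $\exp\big((1+o(1))\sqrt{\frac23\ln n\ln\kappa}\big)$.

*Proof.* Put $k=\lfloor\kappa/8\rfloor$, and choose $R=2^b\in[16k^3,32k^3)$. We build blocks in which $k$ smaller blocks must be searched in succession.

*The graph.* A $j$-block has a root and $R^{j+1}$ exits, all at depth $h_j$. A $0$-block is a complete binary tree of depth $h_0=b$, whose exits are its leaves. For $j\ge1$, a $j$-block has $k+1$ layers:

- Layer $1$ is a single $(j-1)$-block, whose root is the root of the $j$-block.
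- Each of the layers $2,\dots,k$ consists of $R^j$ copies of the $(j-1)$-block.
- Layer $k+1$ consists of $R^j$ copies of the $0$-block. Their exits are the exits of the $j$-block.

Attach a *funnel* to the root of each block in layers $2,\dots,k+1$. In layer $2$ this is a path of length $jb$. In later layers it is a complete binary tree of depth $jb$. Either way it has one free end for each block of the previous layer. A block together with its funnel is a *cell*.

For each block in a layer $i\le k$, join its $x$-th exit to a private end of the funnel of the $x$-th cell in layer $i+1$. Use a path of length $\lambda_j=h_{j-1}$, called a *link*. Since $jb\le h_{j-1}$,
$$h_j=k(2h_{j-1}+jb)+b\le4kh_{j-1}.$$
In particular, $h_j\le b(4k)^j$ and $\kappa\lambda_j\ge2h_j$.

Let $G$ be an $m$-block. Its degree is at most $4$. The block sizes satisfy
$$n_j\le2kR^j\big(n_{j-1}+2R^j+R^j\lambda_j\big).$$
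As $R\le\kappa^3$, we get $n_m\le\kappa^{Cm}R^{m(m+1)/2}\le\kappa^{3(m+C)^2/2}$. We can therefore take
$$m\ge\sqrt{\frac{2\ln n}{3\ln\kappa}}-C.\tag{6}$$

Let $\phi(w)$ be the depth of $w$, that is, its distance from the root of $G$. Every edge joins consecutive depths. Write $\phi_Q$ for the depth of the root of a block $Q$.

*The instance.* A random *route* runs from the root of $G$ to an exit, choosing an independent uniform exit in each $0$-block that it enters. We define $f$ recursively on each visited block $Q$, maintaining
$$2\phi_Q-\phi\le f\le\phi\quad\text{on }Q.\tag{7}$$
In a visited $0$-block, put $f(w)=2\phi(u)-\phi(w)$, where $u$ is the last ancestor of $w$ on the route. In a visited $j$-block $Q$ with $j\ge1$, use the recursion on the visited blocks of its layers, and define the rest as follows.

- On links used by the route, and on the funnels of visited cells, put $f=\phi$.
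- On unvisited cells, put $f=2\phi_Q-\phi$.
- On an unused link with ends $e$ and $x$, measuring distances along the link, put
$$f(w)=\max\big(2\phi_Q-\phi(w),\ f(e)-\kappa\,\mathrm{dist}(e,w),\ f(x)-\kappa\,\mathrm{dist}(x,w)\big).$$

The last formula agrees with $f$ at both ends, by (7) and $\kappa\lambda_j\ge2h_j$. It preserves (7). Thus $f$ is $\kappa$-Lipschitz, with $|f|\le h_m\le\ell$.

The function $f$ is unimodal, with peak at the end of the route. On the route and on visited funnels, move one level deeper. Where $f$ equals a term $2\phi_Q-\phi$ or $2\phi(u)-\phi$, move one level toward the root. Elsewhere on an unused link, move toward the end that attains the maximum.

*The pair.* A *site* is a visited $0$-block that lies in one of the first $k$ layers of each enclosing block. There are $k^m$ sites, and a visited $j$-block contains at most $k^j$ of them. Choose a site uniformly. Resample its exit and all later choices to obtain $f'$. The pair $(f,f')$ is exchangeable.

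Let $Q_0\subset\dots\subset Q_m=G$ be the blocks containing the chosen site. Condition on the old route and on the site. By induction, the new exit of each $Q_j$ is uniform. So in each layer of $Q_j$ after that of $Q_{j-1}$, the new route visits a uniform cell. In particular, with probability $1-R^{-m}$ the two peaks lie in different cells of the last layer of $G$. They are then at distance at least $2\lambda_m$.

Say that $w$ *rises* if $f'(w)>f(w)$. Let $w\in Q_j\setminus Q_{j-1}$ with $j\ge1$. By (7), it rises by at most $2h_j$.

If $w$ lies in a cell of $Q_j$, it rises only if that cell is newly visited. This has probability at most $R^{-j}$.

If $w$ lies on a link of $Q_j$, it rises only if the cell at the deeper end is newly visited, or the exit $e$ at the other end rises. The exit $e$ lies either in a cell as above, or in $Q_{j-1}$. In the second case it rises with probability at most $R^{1-j}$. This is trivial for $j=1$, and for $j\ge2$ it holds because $e$ lies in a last-layer cell of $Q_{j-1}$.

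In all cases $w$ rises with probability at most $2R^{1-j}$. Both bounds also hold for $w\in Q_0$, with $j=0$.

Now average over the site. For fixed $w$, the event $w\in Q_j$ has probability at most $k^{j-m}$. Since $k^jh_j^2\le b^2R^j$,
$$\mathbb E\big[(f'(w)-f(w))_+^2\mid f\big]\le\sum_{j=0}^mk^{j-m}\,2R^{1-j}\,(2h_j)^2\le8Rb^2(m+1)k^{-m}.$$

Apply Lemma 6.1 with $a=\lambda_m$. We have $\Psi_2\le4\kappa\ell\le8\kappa h_m\le4\kappa^2\lambda_m$. The result follows from (6) and $\ln k\ge\ln\kappa-3$. ∎

### 6.2. High-Dimensional Lattices

Let $G$ be the nearest-neighbor graph on $\{-N,\dots,N\}^d$, so that $\ell=2dN$. Hill climbing with comparisons of accuracy $1/2$ makes at most $2\kappa\ell$ moves. Its regret is at most $\mathrm{poly}(\kappa,d)\,N^2\log T/D$. On a line, the search of Yu and Mannor needs only $O(\log N)$ rounds of comparisons. No such saving exists in high dimension.

**Theorem 6.3.** *Let $\kappa\ge4096$, $N\ge2$ and $d\ge32\ln N$. If $D\le1/(2\ell)$ and $T\ge N/D^2$, then*
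$$L_T^*(G,D,\kappa)\ge\frac{N^{2-C/\ln\kappa}}{(\kappa d)^C\,D}.$$

*Proof.* Put $k=\lfloor\sqrt\kappa/32\rfloor$ and $h_j=d(32k)^j$. Let $m$ be maximal with $h_m\le N$. We may assume $m\ge1$, since otherwise (2) suffices. All norms are $\ell_1$ norms.

*The instance.* A *jump* of length $\lambda$ is a shortest lattice path with displacement $(\lambda/d)\xi$, for a fresh uniform $\xi\in\{\pm1\}^d$. By Hoeffding's inequality, for every $z$,
$$\Pr\big(\|(\lambda/d)\xi-z\|\le\lambda/4\big)\le e^{-d/8}\le N^{-4}.\tag{8}$$

A $0$-segment is a jump of length $\lambda_0=d$. A $j$-segment consists of $k$ successive $(j-1)$-segments, each followed by a jump of length $\lambda_j=31h_{j-1}$. It has length $h_j$, and it ends with a jump of length $\lambda_j\ge h_j/(2k)$. Let $p_0=0,p_1,\dots,p_{h_m}$ be an $m$-segment.

The *hill* $(i,\rho)$ is the function
$$w\mapsto i-\max\big(x,\ \kappa(x-\rho)\big),\qquad x=\|w-p_i\|.$$
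Let $f$ be the maximum of $-\|w\|$, of all hills $(i,0)$, and of the hills $(i,2h_j)$ for which a $j$-segment starts at time $i$. As in Theorem 4.3, $f$ is $\kappa$-Lipschitz and unimodal. Also, $0\le f(w)+\|w\|\le2h_m$ and $|f|\le\ell$.

*The pair.* Choose one of the $k^m$ $0$-segments uniformly, and call it the site. Resample its jump and all later jumps to obtain $p'$ and $f'$. By (8), the peaks are more than $\lambda_m/4$ apart with probability at least $1/2$.

At most $3h_m$ hills change. Consider one of them, $(i,\rho)$. Take the smallest segment that contains the site, the time $i$ and, if $\rho>0$, the segment that defines this hill. Say that it is a $j$-segment starting at time $i_0$. Then $\rho=0$ if $j=0$, and $\rho\le2h_{j-1}$ otherwise. The hill $(i_0,2h_j)$ is common to $f$ and $f'$.

Let $x=\|w-p'_i\|$. At $w$, the changed hill is at most $i_0+h_j-\kappa(x-\rho)$. The common hill is at least
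$$i_0-\max\big(x+h_j,\ \kappa(x-h_j)\big).$$
Hence the changed hill can exceed $f(w)$ only if
$$x\le2\rho+4h_j/\kappa.\tag{9}$$

Suppose that $j\ge1$. If $\rho=0$, then time $i$ comes after a resampled jump of length $\lambda_{j-1}$. The bound in (9) is at most $\lambda_{j-1}/4$, because $\kappa\ge1024k^2$. If $\rho>0$, then time $i$ comes after a resampled jump of length $\lambda_j$, and the bound is at most $5h_{j-1}\le\lambda_j/4$. Conditioning on all other jumps and using (8), we see that (9) has probability at most $N^{-4}$.

Suppose that $j=0$. Then (9) gives $\|w-p_{i_0}\|\le2d$. So a rise requires $f(w)\in[i_0-2d,i_0+d]$, and its size is at most $3d$. Sites start at least $32d$ steps apart, so at most one site meets this condition.

Altogether,
$$\mathbb E\big[(f'(w)-f(w))_+^2\mid f\big]\le9d^2k^{-m}+12h_m^3N^{-4}\le21d^2k^{-m}.$$
Apply Lemma 6.1 with $a=\lambda_m/8$. Finally, $\lambda_m\ge N/(64k^2)$ and $k^m\ge(N/(32kd))^{1-\ln32/\ln(32k)}$. ∎

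## 7. Unimodality and Change-points

Now let the expected rewards form a sequence fixed in advance, with at most $S$ change-points. Each reward function satisfies Assumptions 3.1 and 3.2. The regret $L_T^{\mathrm C}$ is measured against the best arm of each round. Yu and Mannor obtain $O(S\sqrt T\log T)$ on the interval. We obtain a square-root dependence on $S$ on every graph.

Put $\iota=\ln(nT)$, $\delta=(nT)^{-C}$ and $b=\lceil C\iota^3\Delta/D^2\rceil$.

> **Algorithm 4: Adaptive Search**
>
> Repeat the following epoch.
> 1. Run Search, cutting it off after $C\kappa\Lambda\Delta\iota^7/D^2$ pulls. Let $v$ be its last vertex.
> 2. Proceed in windows $i=1,2,\dots$ of $b$ rounds. For each power of two $r$ with $1\le r\le H$, schedule Test$(v,r)$, with $q=1$ and $\sigma=1$, with probability
> $$\omega_{i,r}=\min\Big(1,\ rD\sqrt{b/(\kappa\Psi_1i)}\Big).$$
> 3. Run the scheduled tests within the window, and pull $v$ in the remaining rounds. If a test returns a pair, end the epoch after this window.

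**Theorem 7.1.** *For $\kappa\le n$, and without knowledge of $S$,*
$$L_T^{\mathrm C}\le C\iota^3\sqrt{\kappa\Psi_1(S+1)T}+C(S+1)\kappa^2\Lambda\Delta\ell\,\iota^7/D.$$

*Proof.* The price of a test is at most a sum of independent terms bounded by $16$, with mean $O(\Delta\iota)$. By a Chernoff bound, it is $O(\Delta\iota)$ with probability at least $1-\delta$. So with probability at least $1-1/T$, all scheduled tests fit in their windows, and no error or cutoff occurs in an epoch without change-points. On this event such an epoch finds $v^*$ and never ends. The expected number of epochs is thus at most $S+2$.

A round costs at most $\kappa\ell D$. The second term of the bound therefore covers all searches, the windows that contain a change-point, and the last window.

In any other window, split the regret into the base $bD\,\mathrm{gap}(v)$ and the excess due to probes. A pull for the probe $(w,s)$ has excess at most $2\kappa sD$. So Test$(v,r)$ has expected excess
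$$O\Big(\frac{\kappa\iota^2}D\sum_{w,s}\frac{x_{w,s}}s\Big)=O\Big(\frac{\kappa\iota^2\Psi_1}{rD}\Big).$$
Weight this by $\omega_{i,r}$ and sum over $r$ and $i$. An epoch of length $\tau$ contributes $O(\iota^3\sqrt{\kappa\Psi_1\tau})$.

If $\mathrm{gap}(v)\in[r,2r)$, the window ends the epoch with conditional probability at least $\omega_{i,r}/2$. Its base regret is at most
$$2rDb=2\omega_{i,r}\max\big(rDb,\ \sqrt{\kappa\Psi_1ib}\big).$$
We can therefore charge the base regret to the ends of epochs, at a cost of $4(\kappa\ell Db+\sqrt{\kappa\Psi_1\tau})$ each. Finally, $\mathbb E\sum\sqrt\tau\le\sqrt{(S+2)T}$ by the Cauchy–Schwarz and Jensen inequalities. ∎

**Theorem 7.2.** *Let $S\ge2$, $D\le1/(2\kappa\ell)$ and $T\ge16\kappa^2\Delta S/D^2$. On every graph, every algorithm has*
$$L_T^{\mathrm C}\ge\frac c\kappa\sqrt{\Psi_1ST}$$
*on some sequence with at most $S$ change-points and Lipschitz parameter $9\kappa$.*

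*Proof.* Use $v,r,\Gamma,f_0$ and $f_P$ from Theorem 4.3, with $q=1$. If $(w,t)$ catches an escape, then $t\le2\kappa\,\mathrm{dist}(v,w)$. So (3) gives
$$\mathbb EZ_P(w)^2\le80\kappa^2\,\mathrm{dist}(v,w)/\Gamma.\tag{10}$$

Split the horizon into $\lfloor S/2\rfloor$ periods of length $U=\lfloor T/\lfloor S/2\rfloor\rfloor\ge T/S$. Split each period into $W=\lfloor U/\tau\rfloor$ windows of length
$$\tau=\Big\lceil\frac{\sqrt{\Gamma U/r}}{\kappa D}\Big\rceil.$$
The condition on $T$ gives $4/(rD)^2\le\tau\le U$.

The reward function is $f_0$ by default. Independently in each period, with probability $1/2$, replace it by a fresh $f_P$ during one uniformly chosen window. By independence, it suffices to bound the regret of an arbitrary algorithm in one period.

Let $L_0$ be its regret when no replacement occurs. Let $X$ be the expected sum of $Z_P(w_t)^2$ over a uniform window, in the same case. By (10), $X\le80\kappa^2L_0/(\Gamma DW)$.

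If $X>1/(4D^2)$, then $L_0\ge\Gamma W/(320\kappa^2D)$.

Otherwise, under $f_0$, the expected fraction of pulls in the window with $Z_P>r/2$ is at most $4X/(r^2\tau)\le1/4$. By (1), the replacement adds at most $1/4$ to this fraction. The regret with a replacement is then at least $\tau rD/4$.

Both lower bounds are at least $c\sqrt{r\Gamma U}/\kappa$. Sum over the periods and use $r\Gamma=\Psi_1$. ∎

## 8. Discussion

With two-sided slope bounds and $\kappa=n^{o(1)}$, verification determines the cost of search on every graph up to a subpolynomial factor. Three gaps remain.

- For a large constant $\kappa$, the logarithm of the overhead is only located between orders $\sqrt{\log n}$ and $\sqrt{\log n\log\log n}$.
- Theorems 4.3 and 7.2 use the Lipschitz parameter $9\kappa$ in place of $\kappa$.
- The algorithms need to know $D$ and $\kappa$.

We also do not determine the regret of an arbitrary graph when Assumption 3.2 is dropped.
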